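# Learning Rates from the Training Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer sees only the training loss. This paper shows that the shape of this one observed function can certify generalization in any dimension. For an arbitrary bounded smooth loss, with probability $1-\delta$, every deep basin of the training loss that satisfies a Polyak–Łojasiewicz (PL) inequality reappears in the population risk, up to an error of order $\sqrt{\log(N/\delta)/n}$. Here $N$ bounds the number of deep wells of the training loss, and the dependence on $N$ and $n$ is optimal. Nothing is assumed about the data distribution or about other samples, and minimizers need not be isolated. A spurious basin of this kind can therefore occur only together with exponentially many wells. When the population risk grows quadratically around a unique minimizer, we also characterize the absence of overfitting: up to condition numbers and the statistical error, it is equivalent to an approximate PL inequality for the observed training loss.

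## 1 Introduction

Given a loss $f:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ and an unknown distribution $\rho$, a learner wants to minimize the population risk
$$F(w)=\mathbb E_{z\sim\rho}f(w;z).$$
It draws $S=(z_1,\dots,z_n)\sim\rho^n$ and runs an optimizer on the training loss
$$F_S(w)=\frac1n\sum_{i=1}^nf(w;z_i).$$
We write $F^*$ and $F_S^*$ for the two infima.

Li, Tang and Liu [1] prove $\mathcal O(1/n^2)$-type excess risk bounds for stochastic gradient descent (SGD) and Nesterov's accelerated gradient (NAG) under the PL condition. They conclude that longer training does not cause overfitting, and they point to overparameterized networks, whose training loss may be PL near its minima. Their theorems do not reach that situation. They require $n\gtrsim\kappa^2d$, where $\kappa$ is the condition number, and they assume curvature of the unobserved function $F$ throughout the domain.

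This leaves a basic question. *If the training loss we actually obtained is benign around the solution we found, is that solution real?* We give three answers, none of which involves $d$.

1. In a general nonconvex landscape, a deep PL basin of $F_S$ is real unless $F_S$ has exponentially many deep wells (Theorem 1).
2. If $F$ grows quadratically and the observed $F_S$ is approximately PL everywhere, fast rates hold simultaneously for all algorithms. The required sample size drops from $\kappa^2d$ to essentially $\kappa\log(1/\delta)$ (Theorem 2).
3. When the population minimizer is unique, that approximate PL inequality is also necessary for the absence of overfitting (Theorem 3).

**Organization.** Section 2 reviews earlier work and Section 3 fixes the definitions. Section 4 states the results, Section 5 tests their sharpness on examples, and Section 6 concludes. The theorems are proved in the appendix.

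## 2 Related Work

**Algorithmic Stability.** Curvature of the empirical risk gives dimension-free bounds through stability. This has been shown under PL and quadratic growth conditions [4, 5] and for strict saddle problems [6], with high-probability fast rates in [7, 8]. Stability of a whole data-dependent set of models is studied in [20].

The strongest results we know are those of Nguyen-Cung and Nguyen. They remove the last logarithm from the uniform stability bound [9], and they treat all empirical minimizers under empirical PL or quadratic growth [10].

In this literature, curvature is a hypothesis on the learning problem. It is needed for the perturbed samples that the argument compares, so it cannot be confirmed on the sample at hand. Requiring PL for all samples is also restrictive. It forces every single loss to be PL. For least squares with two nonparallel inputs it forces $\kappa\ge n$, as one sees by repeating one input $n-1$ times.

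**Uniform Convergence.** Mei, Bai and Montanari [3] show that a nondegenerate population landscape is inherited by the training loss once $n\gtrsim d\log n$. Xu and Zeevi [2] localize the uniform convergence of gradients, and [1] builds on their result. The dimension can be removed for special models [11], but not in general, even for convex losses [12]. These results pass from $F$ to $F_S$. Ours pass in the opposite direction.

Two ideas from other areas are close in spirit. The large margin mechanism [13] pays only for the near-optimal members of a finite class, and chaos in Gaussian fields implies multiple valleys [14].

## 3 Preliminaries

Norms are Euclidean, and $C$ denotes an absolute constant that may change from line to line. Throughout, $0<\mu\le\beta$, $\kappa=\beta/\mu$ and $0<\delta\le1/2$. For any finite sequence $Y$ of examples, $F_Y$ is its average loss. All events considered are assumed measurable.

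### 3.1 Assumptions on the Learning Problem

**Assumption 1 (Smoothness).** Each $f(\cdot;z)$ is nonnegative and has a $\beta$-Lipschitz gradient on $\mathbb R^d$, and $F(0)<\infty$.

**Assumption 2 (Boundedness).** $f\le B$.

**Assumption 3 (Population Growth).** $F$ has a minimizer, and $F(w)-F^*\ge\frac\mu2\operatorname{dist}(w,\arg\min F)^2$ for all $w$.

**Remark 1.** Assumption 2 is used only in Section 4.1. Together with Assumption 1, it covers the logistic-link and probit-link square losses in the experiments of [1] when the inputs are bounded. Assumption 3 is used only in Section 4.2. It follows from the population PL condition [16].

### 3.2 Features of the Training Landscape

Let $G:\mathbb R^d\to\mathbb R_+$ be $\beta$-smooth.

**Definition 1 (Basin).** A nonempty set $\mathcal B$, with *level* $c=\inf_{\mathcal B}G$, is a *region of depth* $\tau\in(0,\infty]$ if it is a union of connected components of $\{G<c+\tau\}$. A *basin* is a connected region.

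**Definition 2 (PL with a Defect).** A region $\mathcal B$ with level $c$ is *$(\mu,\xi)$-PL* if
$$G(w)-c\le\frac{\|\nabla G(w)\|^2}{2\mu}+\xi\qquad\text{for all }w\in\mathcal B.$$
We call $G$ itself $(\mu,\xi)$-PL if this holds for $\mathcal B=\mathbb R^d$, the basin of infinite depth.

**Definition 3 (Number of Wells).** Two points are *$\tau$-separated* if every path between them contains a point where $G$ exceeds both endpoint values by at least $\tau$. Let $N(G,\tau)$ be the largest number of pairwise $\tau$-separated points.

**Remark 2.** The count ignores saddles, plateaus and local minima behind barriers lower than $\tau$. A connected valley of minimizers counts once, whatever its dimension.

## 4 Main Results

Theorems 1 and 2 assert that an *implication* holds with high probability. Its premise depends only on the function $F_S$, and we never assume that the premise is likely. A union bound allows the parameters to be selected from a grid after seeing the data.

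### 4.1 General Nonconvex Landscapes

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix $0<\tau\le B$, $0\le\xi\le\tau/12$ and an integer $N\ge1$, and put*
$$\theta=\frac\tau B,\qquad \ell=\log\frac{N\log(e\kappa)}{\theta\delta}.$$
*With probability at least $1-\delta$, the following implication holds. Suppose $N(F_S,\tau/2)\le N$. Let $\mathcal B$ be any $(\mu,\xi)$-PL basin of $F_S$ of depth $\tau$, let $w\in\mathcal B$, and set*
$$\mathcal E(w)=\kappa\Big(F_S(w)-\inf_{\mathcal B}F_S+\frac{\xi}{\theta^2}+\frac{B\ell}{\theta n}\Big).$$

*(a) Stationarity and the training loss generalize:*
$$\|\nabla F(w)\|^2\le C\beta\,\mathcal E(w),\qquad F(w)-F_S(w)\le C\mathcal E(w)+CB\sqrt{\frac{\ell}{\theta n}}.$$

*(b) The depth generalizes. Every path $\gamma$ of finite length $L$ that starts at $w$ satisfies*
$$\min_\gamma F\ge F(w)-\varepsilon_L\qquad\text{or}\qquad\max_\gamma F\ge F(w)+\tau-\varepsilon_L,$$
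*where*
$$\varepsilon_L=C\kappa\,\mathcal E(w)+CB\sqrt{\frac{\ell/\theta+\log(1+n\beta L^2/B)}{n}}.$$

*The same statement holds with $N=1$, and with no condition on the number of wells, for the region $\mathcal B=\{F_S<F_S^*+\tau\}$ whenever this region is $(\mu,\xi)$-PL.*

**Remark 3.** Part (b) says that no path of subexponential length can lower the population risk appreciably without first climbing by almost $\tau$. The last sentence of the theorem covers PL geometry that holds only near the global minimizers. These may have any number of symmetric copies, and the rest of the landscape is arbitrary.

**Comparison with prior work.** For fixed $\beta,B,\kappa,\theta$ and $\xi=0$, every stationary point of such a basin has population gradient $\mathcal O(\sqrt{\log(N/\delta)/n})$. The quantity $d\log n$ in [3] is replaced by the logarithm of the number of deep wells, and the hypothesis moves from $F$ to $F_S$. In this sense Theorem 1 is a converse to [3] for minima. Results that assume a global PL inequality do not apply here, since a bounded smooth function that is globally PL is constant.

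**Theoretical insight.** Keep the same parameters fixed, and take $N$ and $1/\delta$ of order $e^{an}$ for a small constant $a$. At stationary points, the bounds on the gradient norm and on the generalization gap are then $\mathcal O(\sqrt a)$. So, outside an exponentially unlikely event, a single deep, well-conditioned, spurious minimum forces the training loss to have exponentially many wells. Overfitting has to show in the training loss itself, as poor conditioning, a low barrier, or a multitude of wells.

### 4.2 Globally PL Landscapes

**Theorem 2.** *Suppose Assumptions 1 and 3 hold. Fix $\xi,\Lambda\ge0$, and let $n\ge C\kappa\log(\log(e\kappa)/\delta)$. With probability at least $1-\delta$, the following implication holds. If $F_S$ is $(\mu,\xi)$-PL and $F_S^*\le\Lambda$, then for all $w\in\mathbb R^d$,*
$$F(w)-F^*\le C\kappa\Big(F_S(w)-F_S^*+\xi+\frac{(F^*+\Lambda)\log(1/\delta)}{n}\Big).$$

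**Remark 4.** Suppose $f(w^*;z)\le B$ at one population minimizer $w^*$. By Bernstein's inequality, $F_S^*\le 2F^*+2B\log(1/\delta)/n$ with probability $1-\delta$. Hence, with probability $1-2\delta$, if the observed $F_S$ is $(\mu,0)$-PL, then the output $w$ of *every* algorithm satisfies
$$F(w)-F^*\le C\kappa\Big(F_S(w)-F_S^*+\frac{F^*\log(1/\delta)}n+\frac{B\log^2(1/\delta)}{n^2}\Big).$$
Any optimization bound for SGD or NAG can be inserted here, after any number of passes.

The argument against early stopping in [1] rests on an inequality of the form
$$F(w)-F^*\le\frac{\|\nabla F_S(w)\|^2}{2\lambda}+\epsilon\qquad\text{for all }w. \tag{1}$$
It says that no amount of training can overfit by more than $\epsilon$. Theorem 2 derives (1) from an approximate PL inequality. The converse is elementary.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold and $F_S$ is constant on $\arg\min F$, as it is when the minimizer is unique. If (1) holds with $0<\lambda\le\beta$, then $F_S$ is $(\lambda/(3\kappa),\,4\kappa\epsilon)$-PL.*

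Thus, for bounded condition numbers and any $\epsilon$ above the statistical error, overfitting is limited to $\mathcal O(\epsilon)$ if and only if the training loss is PL with defect $\mathcal O(\epsilon)$.

**Comparison with prior work.** Relative to [1, 2], Theorem 2 removes $d$ from the sample size requirement and replaces $\kappa^2$ by $\kappa$, up to a $\log\log$ factor. We work on $\mathbb R^d$, whereas those papers work on a bounded set. Relative to [4, 5, 8, 10], curvature is needed only for the observed sample, and only approximately. No bound on the gradients and no tail condition is used. The bounds of [10] do not need population growth. Example 5 shows that such a condition cannot be dropped once curvature is known for just one sample.

**Technical ingredients.** We follow the *level* of a basin as examples are exchanged with a ghost sample, and never select a stable minimizer. If the basin contained an overfitted point, a typical exchange would raise this level, which conflicts with the symmetry of the exchange. The difficulty is that the PL inequality holds only on an arbitrary, possibly sparse, set of samples.

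Lemma 2 resolves this. It borrows from [9] the idea of reading an exponential moment as an expected number of fixed points of a random map. That paper assumes bounded differences on the whole cube, whereas Lemma 2 needs only a one-sided inequality on an arbitrary subset. For Theorem 1 we then redraw the data block by block, and show that each basin survives into an independent sample with probability $e^{-\mathcal O(\ell/\theta)}$.

## 5 Examples

We use the standard bound $\mathbb P(|\bar y|\ge u)\ge C^{-1}e^{-Cku^2}$, valid for $0\le u\le1$, for the mean $\bar y$ of $k$ independent uniform signs. Examples 2 and 4 use the unobserved coordinate of [12]: if $z$ is uniform on $\{0,1\}^d$ with $d=2^{n+1}$, then with probability at least $1-e^{-2}$ some coordinate $j$ vanishes in all $n$ examples.

**Example 1 (the rate $\sqrt{\log(N)/n}$ is optimal).** Let $\phi$ be even, with $\phi(0)=0$ and $\phi'(u)=\min\{u,(6-u)_+\}$ for $u\ge0$. For $z$ uniform on $\{\pm1\}^N$ and $w\in\mathbb R$, put
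$$f(w;z)=\min_{j\le N}\phi(w-20j-z_j).$$
Then $\beta=1$ and $B=9$. The line splits into $N$ intervals on each of which $F_S$ is quasiconvex, so there are at most $N$ wells. Each $w_j=20j+\bar z_j$ is the center of a $(1,0)$-PL basin of depth $1/2$, and $F'(w_j)=\bar z_j$. For $2\le N\le2^n$, we get $\max_j|F'(w_j)|^2\ge\log(N)/(Cn)$ with constant probability.

**Example 2 (counting wells is not enough).** Let $f(w;z)=1-\exp(-\sum_jz_jw_j^2)$. The training loss is nondecreasing along rays from the origin, so it has one well. Yet an unobserved unit vector $e_j$ is a global minimizer whose population risk and gradient are of constant size.

**Example 3 (the sample size and the statistical term of Theorem 2).** Let $\kappa\ge2$ and $f(w;x,y)=\frac\beta2x(w-sy)^2$, where $x$ is Bernoulli$(1/\kappa)$ and $y$ is an independent sign. Then $F(w)=\frac\mu2(w^2+s^2)$.

With probability at least $e^{-2n/\kappa}$ we have $F_S\equiv0$, so $n\gtrsim\kappa\log(1/\delta)$ is necessary.

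If $n\ge C\kappa\log(1/\delta)$, then with probability at least $1/2$ between $n/(2\kappa)$ and $2n/\kappa$ examples have $x=1$. In that case $F_S$ is $(\mu/2,0)$-PL and $F_S^*\le2F^*$. Its minimizer has excess risk $F^*\bar y^2$, where $\bar y$ averages over those examples. For small $\delta$, this is at least $\kappa F^*\log(1/\delta)/(Cn)$ with probability greater than $\delta$.

**Example 4 (the factor $\kappa$ on the other two terms).** Let
$$f(w;z)=\frac\beta2\sum_jz_jw_j^2+\frac\mu2(\|w\|-r)_+^2.$$
This loss is convex and $2\beta$-smooth, with $F^*=F_S^*=0$ and $F\ge\beta\|w\|^2/4$. We have $F_S(w)\le\|\nabla F_S(w)\|\|w\|$ and $\|w\|\le r+\|\nabla F_S(w)\|/\mu$, so $F_S$ is $(\mu/4,\mu r^2/4)$-PL. For an unobserved $j$, the minimizer $re_j$ has excess risk $\kappa\cdot\mu r^2/4$. For $r=0$, we get $F(e_j)\ge\frac\kappa2F_S(e_j)$.

**Example 5 (Assumption 3 cannot be dropped).** Let $f(w;z)=1+z\cos w$, where $z=\pm1$ and $\mathbb P(z=1)=\frac12+n^{-1/2}$, and let $n\ge8$ be even. With probability at least $1/(C\sqrt n)$ the training loss is constant, and hence PL. Its minimizer $0$ then has excess risk $4/\sqrt n$.

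## 6 Conclusion

The conditioning of a basin, its depth and the number of deep wells control generalization in any dimension, and all three are properties of the observed training loss.

Several questions remain. We do not claim that the powers of $\kappa$ and $\theta$ in Theorem 1 are optimal. The premises depend only on the data, but they may be computationally hard to check. Finally, our bounds hold for the worst point at the bottom of a basin. They do not explain how an algorithm chooses a good point in an ill-conditioned basin that also contains bad ones.

## A Fundamental Tools

A sample that violates Theorem 1 or 2 with $\xi=0$ or $\Lambda=0$ also violates it for all small positive values of these parameters. By Fatou's lemma, we may assume $\xi,\Lambda>0$.

### A.1 Auxiliary Lemmas

A nonnegative $\beta$-smooth function $g$ satisfies $\|\nabla g\|^2\le2\beta g$, so $\sqrt g$ is $\sqrt{\beta/2}$-Lipschitz (cf. [17]). Consequently,
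$$(g(w)-g(v))^2\le\beta\|w-v\|^2(g(w)+g(v)),\qquad g(w)\le2g(v)+\beta\|w-v\|^2. \tag{2}$$

We also use Hoeffding's inequality for vectors [18]. The mean $\bar X$ of $k$ i.i.d. vectors of norm at most $M$ satisfies
$$\mathbb P\Big(\|\bar X-\mathbb E\bar X\|>3M\sqrt{\log(2/p)/k}\Big)\le p. \tag{3}$$

The *floor* of a $(\mu,\xi)$-PL region $\mathcal B$ of $G$ is
$$\mathcal M=\{w\in\mathcal B:\|\nabla G(w)\|^2\le2\mu\xi\}.$$
If $c$ is the level of $\mathcal B$, then $c\le G\le c+2\xi$ on $\mathcal M$.

**Lemma 1.** *Let $\mathcal B$ be a $(\mu,\xi)$-PL region of $G$ with level $c$, and let $v\in\mathcal B$.*

*(a) $\|\nabla G(v)\|^2\le2\beta(G(v)-c)$.*

*(b) The gradient flow from $v$ reaches a point $u\in\mathcal M$ with $\mu\|u-v\|^2\le4(G(v)-c)$.*

*(c) If $\mathcal B$ is a basin and $s>\xi$, then $\{w\in\mathcal B:G(w)<c+s\}$ is connected.*

*Proof.* A path from $v$ on which $G\le G(v)$ stays in $\mathcal B$. Applying this to the gradient step of size $1/\beta$ gives (a).

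Outside $\mathcal M$, the flow decreases $G$ at rate at least $2\mu\xi$, so it reaches $\mathcal M$ in finite time. Until then $G-c\le\|\nabla G\|^2/\mu$, and hence
$$-\frac{d}{dt}\sqrt{G-c}\ge\frac{\sqrt\mu}2\|\nabla G\|.$$
Integrating gives (b).

For (c), join two points of the set by a path in the open connected set $\mathcal B$, and apply the flow to the whole path. Since $\frac d{dt}(G-c-\xi)\le-2\mu(G-c-\xi)$, the image eventually lies below $c+s$. The trajectories of the two endpoints lie below $c+s$ throughout. ∎

### A.2 An Inequality on Subsets of the Cube

**Lemma 2.** *Let $A\subseteq\{0,1\}^m$ and $\zeta>0$. For $x\in A$, let $\Psi(x)$ and $g_j(x)$ be real numbers, and let $b_j(x)\ge0$ satisfy $\sum_jb_j(x)^2\le1/16$. Suppose that for all $x,y\in A$, with $J=\{j:x_j\ne y_j\}$,*
$$\Psi(y)\ge\Psi(x)+\sum_{j\in J}g_j(x)-\Big(\sum_{j\in J}b_j(x)\Big)^2-\zeta.$$
*Then*
$$2^{-m}\sum_{x\in A}\exp\Big(\frac12\sum_jg_j(x)-\frac18\sum_jg_j(x)^2\Big)\le8e^{\sqrt{8m\zeta}}.$$

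*Proof.* Let $U_1,\dots,U_m$ be independent with $\mathbb P(U_j>u)=1/(1+e^u)$. Put
$$H(x)=\Psi(x)+\sum_jU_jx_j,\qquad s_j(x)=g_j(x)+(1-2x_j)U_j,\qquad K=4e^{\sqrt{8m\zeta}}.$$
Call $x\in A$ *marked* if

- (i) $s_j(x)>0$ for all $j$;
- (ii) $\sum_Js_j(x)\ge2(\sum_Jb_j(x))^2$ for all $J\subseteq[m]$;
- (iii) at most $K$ sets $J$ have $\sum_Js_j(x)\le2\zeta$.

**Step 1: At most $K$ points are marked.** Let $x$ maximize $H$ among the marked points. For any marked $y$, the hypothesis and (ii) give
$$0\ge H(y)-H(x)\ge\tfrac12\sum_{j\in J}s_j(x)-\zeta.$$
Since $J$ determines $y$, (iii) proves the claim.

**Step 2: The probability of (i).** Fix $x\in A$. By the symmetry of $U_j$, this probability is
$$\prod_j\frac1{1+e^{-g_j}}=2^{-m}\prod_j\frac{e^{g_j/2}}{\cosh(g_j/2)}\ge2^{-m}\exp\Big(\sum_j\Big(\frac{g_j}2-\frac{g_j^2}8\Big)\Big).$$
The density of $U_j$ is bounded by its tail function. So, given (i), the $s_j$ are independent and positive, with densities at most $1$. Applying their distribution functions yields independent uniform variables $u_j\in(0,1)$ with $u_j\le s_j$. It suffices to check (ii) and (iii) for the $u_j$.

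**Step 3: Given (i), conditions (ii) and (iii) each fail with probability at most $1/4$.** For $\lambda>0$, the expected number of sets $J$ with $\sum_Ju_j\le2\zeta$ is at most
$$e^{2\lambda\zeta}\prod_j\big(1+\mathbb Ee^{-\lambda u_j}\big)\le e^{2\lambda\zeta+m/\lambda}.$$
The best $\lambda$ gives $K/4$, and Markov's inequality handles (iii).

For (ii) we use a weighted form of Daniels' inequality [19]. Discard the indices with $b_j=0$, put $t_j=u_j/b_j$, and define
$$W(t)=\sum_j\frac{b_j\mathbf 1\{t_j\le t\}}{\min\{t,1/b_j\}}.$$
Each $t_j$ is uniform on $(0,1/b_j)$. Hence, as $t$ decreases, $W$ is a nonnegative martingale with mean $\sum_jb_j^2\le1/16$. By Doob's inequality, $\sup_tW(t)\le1/4$ with probability at least $3/4$. In that case $\sum_jb_j\mathbf 1\{t_j\le t\}\le t/4$ for all $t$, and every $J$ satisfies
$$\sum_Ju_j=\int_0^\infty\sum_Jb_j\mathbf 1\{t_j>t\}\,dt\ge\int_0^\infty\Big(\sum_Jb_j-\frac t4\Big)_+dt=2\Big(\sum_Jb_j\Big)^2.$$

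So $x$ is marked with at least half the probability found in Step 2. Summing over $x$ and using Step 1 completes the proof. ∎

### A.3 A Basin Shared by Two Samples

**Proposition 1.** *Suppose Assumption 1 holds and $n\ge C\kappa\log(\log(e\kappa)/\delta)$. Let $\mathcal G\subseteq\mathcal Z^n$ have probability greater than $\delta$. For each $S\in\mathcal G$, let $\mathcal B_S$ be a $(\mu,\xi)$-PL region of $F_S$, with level $c_S$ and floor $\mathcal M_S$. Assume that $\mathcal M_S\subseteq\mathcal B_{S'}$ for all $S,S'\in\mathcal G$, and that one of the following holds:*

- *(I) $c_S\le\Lambda$ for all $S\in\mathcal G$;*
- *(II) $\|\nabla f(w;z)-\nabla f(w;z')\|^2\le\beta\Lambda$ for all $w,z,z'$.*

*Put $\varepsilon=C\kappa(\xi+\Lambda\log(1/\delta)/n)$. Then there is an $S\in\mathcal G$ such that, with probability at least $\delta/4$ over $S'\sim\rho^n$,*
$$S'\in\mathcal G,\qquad c_{S'}\le c_S,\qquad F_{S'}\le c_{S'}+\varepsilon\ \text{ on }\mathcal M_S.$$

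*Proof.* We take $C\ge2^{27}$. Let $S=(z_i)$ and $S'=(z_i')$ be independent samples. If both lie in $\mathcal G$, a *witness of size $D$* is a pair $(w,w')\in\mathcal M_S\times\mathcal M_{S'}$ with
$$D=[F_{S'}(w)-c_{S'}]+[F_S(w')-c_S],\qquad\mu\|w-w'\|^2\le4D.$$
Both brackets are nonnegative. If $F_{S'}>c_{S'}+\varepsilon$ somewhere on $\mathcal M_S$, then Lemma 1(b) gives a witness with $D>\varepsilon$. We show that such a witness exists with probability at most $\delta^2/4$.

**Step 1: Moments of a witness.** For a witness with $D\ge8\xi$, define
$$\Delta_i=f(w;z_i')-f(w;z_i)+f(w';z_i)-f(w';z_i'),$$
$$P_i=\big(\nabla f(w;z_i')-\nabla f(w;z_i),\ \nabla f(w';z_i)-\nabla f(w';z_i')\big)\in\mathbb R^{2d}.$$
The definition of the floor and Lemma 1(a) give
$$\frac D2\le\frac1n\sum_i\Delta_i\le D,\qquad\Big\|\frac1n\sum_iP_i\Big\|^2\le4\beta D+8\mu\xi\le5\beta D. \tag{4}$$
Moreover,
$$\frac1n\sum_i\|P_i\|^2\le16\beta(\Lambda+D),\qquad\frac1n\sum_i\Delta_i^2\le32\kappa D(\Lambda+D). \tag{5}$$
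To see (5) in case (I), note that
$$\Sigma:=F_S(w)+F_{S'}(w)+F_S(w')+F_{S'}(w')\le4(\Lambda+D).$$
By $\|\nabla f\|^2\le2\beta f$ and (2), the two averages are at most $4\beta\Sigma$ and $2\beta\|w-w'\|^2\Sigma$. In case (II), use $\|P_i\|^2\le2\beta\Lambda$ and $\Delta_i^2\le\beta\Lambda\|w-w'\|^2$.

**Step 2: Exchanging examples.** Exchange $z_i$ and $z_i'$ for all $i$ in a set $I$, and suppose the resulting samples $\tilde S,\tilde S'$ lie in $\mathcal G$. Since $w\in\mathcal B_{\tilde S}$,
$$c_{\tilde S}\ge F_{\tilde S}(w)-\frac{\|\nabla F_{\tilde S}(w)\|^2}{2\mu}-\xi.$$
The same holds for $w'$ and $\tilde S'$. Add the two inequalities, and use $F_S(w)\ge c_S$ and $\|\nabla F_S(w)\|^2\le2\mu\xi$, together with their analogues for $w'$. This gives
$$c_{\tilde S}+c_{\tilde S'}\ge c_S+c_{S'}+\frac1n\sum_{i\in I}\Delta_i-\frac1{\mu n^2}\Big\|\sum_{i\in I}P_i\Big\|^2-6\xi. \tag{6}$$

**Step 3: Witnesses of a given size.** Let $t\ge2^{27}\kappa\xi$ and $h=nt/(\Lambda+t)$. We claim that
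$$\mathbb P(\text{there is a witness with }t<D\le2t)\le16\exp(-2^{-16}h/\kappa). \tag{7}$$
We may assume $h\ge1$. Put $m=\lceil h\rceil\le2h$, and give the indices independent uniform labels $\pi(i)\in[m]$. Let $\Delta_{[j]}$ and $P_{[j]}$ be the sums over the indices with label $j$. For a fixed witness,
$$\mathbb E_\pi\sum_j\|P_{[j]}\|^2\le\sum_i\|P_i\|^2+\frac1m\Big\|\sum_iP_i\Big\|^2,$$
and likewise for $\Delta$. Since $D\ge t$, we have $\Lambda+D\le nD/h$. So (4), (5) and Markov's inequality show that, with probability at least $1/2$ over $\pi$,
$$\sum_j\|P_{[j]}\|^2\le\frac{84\beta n^2D}h,\qquad\sum_j\Delta_{[j]}^2\le\frac{132\kappa n^2D^2}h. \tag{8}$$

For $x\in\{0,1\}^m$, let $(S_x,S_x')$ result from exchanging the examples with $x_{\pi(i)}=1$. Let $A$ be the set of $x$ for which $(S_x,S_x')$ has a witness satisfying $t<D\le2t$ and (8). All the triples $(S_x,S_x',\pi)$ have the same law. Hence the probability in (7) is at most $2\,\mathbb E|A|/2^m$.

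Fix $(S,S',\pi)$, and choose such a witness for each $x\in A$. With $\lambda=2^{-12}h/(\kappa t)$, set
$$\Psi(x)=\lambda(c_{S_x}+c_{S_x'}),\qquad g_j=\frac{\lambda\Delta_{[j]}}n,\qquad b_j=\sqrt{\frac\lambda\mu}\,\frac{\|P_{[j]}\|}n,\qquad\zeta=6\lambda\xi.$$
By (6), these satisfy the inequality required in Lemma 2. Since $2^{-12}h/\kappa\le\lambda D\le2^{-11}h/\kappa$, (4) and (8) give
$$\sum_jb_j^2\le\frac{84}{2^{11}}<\frac1{16},\qquad\sum_jg_j\ge\frac{\lambda D}2,\qquad\sum_jg_j^2\le\lambda D.$$
Each exponent in Lemma 2 is therefore at least $\lambda D/8\ge2^{-15}h/\kappa$. Also,
$$8m\zeta\le96\cdot2^{-39}h^2/\kappa^2\le(2^{-16}h/\kappa)^2.$$
Lemma 2 now gives $|A|/2^m\le8\exp(-2^{-16}h/\kappa)$, which proves (7).

**Step 4: Very large witnesses.** Let $t^*=2^{27}\kappa(\xi+\Lambda)$. In case (II), the PL inequality bounds each bracket in $D$ by $3\xi+\kappa\Lambda$, so no witness has $D>t^*$.

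In case (I), repeat Step 3 with $t=t^*$ for the whole range $D>t^*$. The bounds (8) used only $D\ge t$. All levels lie in $[0,\Lambda]$, so (6) stays true if the four levels are deleted and $6\xi$ is replaced by $6(\xi+\Lambda)$. We may therefore take $\Psi=0$, let $\lambda=2^{-12}h/(\kappa D)$ depend on $x$, and take
$$\zeta=\frac{6\cdot2^{-12}h(\xi+\Lambda)}{\kappa t^*}.$$
The remaining estimates are unchanged. As $h\ge n/2$, a witness with $D>t^*$ exists with probability at most $16\exp(-2^{-17}n/\kappa)$.

**Step 5: Summing over sizes.** Apply (7) with $t=2^i\varepsilon<t^*$, for $i\ge0$.

If $t\le\Lambda$, then $h/\kappa\ge2^{i-1}C\log(1/\delta)$. For large $C$, these scales contribute at most $\delta^2/8$.

If $t>\Lambda$, then $h\ge n/2$ and $t^*/t\le1+2^{27}\kappa$, so there are $\mathcal O(\log(e\kappa))$ such scales. By the assumption on $n$, they and Step 4 together contribute at most $\delta^2/8$.

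Finally, let $p=\mathbb P(\mathcal G)>\delta$. By symmetry, $\mathbb P(S,S'\in\mathcal G,\ c_{S'}\le c_S)\ge p^2/2$. Removing the pairs that have a witness with $D>\varepsilon$ leaves probability at least $p^2/4$. By Fubini's theorem, the conditional probability of what remains is at least $p/4$ for some $S\in\mathcal G$. ∎

## B Proofs for General Nonconvex Landscapes

### B.1 Matching the Basins of Nearby Functions

The next lemma is in the spirit of the stability of persistence diagrams [15].

**Lemma 3.** *Let $\xi\le\eta=\tau/12$. Consider a family of nonnegative $\beta$-smooth functions, any two of which differ by at most $\eta$ everywhere. Suppose one member $G_0$ has $N(G_0,\tau/2)\le N$. Then there are at most $N$ points, called anchors, with two properties:*

- *every $(\mu,\xi)$-PL basin of depth $\tau$ of any member contains an anchor;*
- *if two such basins contain the same anchor, the floor of each lies in the other.*

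*Proof.* As long as some such basin $\mathcal B_i$, of a member $G_i$ and with level $c_i$, contains none of $p_1,\dots,p_{i-1}$, choose $p_i\in\mathcal B_i$ with $G_i(p_i)<c_i+\eta$. Every member is then below $c_i+2\eta$ at $p_i$.

Let $j<i$, and consider a path from $p_i$ to $p_j$. It leaves $\mathcal B_i$, so the maximum of $G_0$ on it is at least
$$c_i+\tau-\eta\ge G_0(p_i)+\tau-3\eta.$$
If the path also leaves $\mathcal B_j$, the same bound holds with $j$ in place of $i$. Otherwise $p_i\in\mathcal B_j$, so $c_j<c_i+2\eta$ and $G_0(p_j)<c_i+4\eta$. The maximum is then at least $G_0(p_j)+\tau-5\eta$. In both cases $p_i$ and $p_j$ are $\tau/2$-separated for $G_0$. So the selection stops after at most $N$ steps, which proves the first property.

Now let such a basin $\mathcal B$, of a member $G$ and with level $c$, contain $p_j$. Follow the gradient flow of $G$ from $p_j$ to a floor point $u$. Along the flow $G_j<c_j+3\eta$, so $u\in\mathcal B_j$ and $c_j\le G_j(u)\le c+3\eta$. Hence $G(p_j)<c+5\eta$. The set
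$$V=\{w\in\mathcal B:G(w)<c+5\eta\}$$
thus contains $p_j$ and the floor of $\mathcal B$. It is connected by Lemma 1(c).

Let a second such basin $\mathcal B'$, of $G'$ and with level $c'$, also contain $p_j$. By the same argument $G'(p_j)<c'+5\eta$, and so $c<c'+6\eta$. On $V$ we then have $G'<c+6\eta<c'+\tau$. Therefore $V\subseteq\mathcal B'$. ∎

### B.2 Proof of Theorem 1

If $\theta n/(\kappa\ell)$ is below a suitable absolute constant, then $\mathcal E(w)\ge B/C$. All claims then follow from $0\le F\le B$ and $\|\nabla F\|^2\le2\beta B$. So we assume that this ratio is large.

Split the indices into $q=\lceil24/\theta\rceil$ blocks, of sizes $\alpha_in$ with $1/(2q)\le\alpha_i\le2/q$. Put
$$\delta'=\frac\delta{qN},\qquad\varepsilon=C\kappa\Big(\xi+\frac{B\ell}{qn}\Big),\qquad\mathcal E_0=\kappa\Big(\frac\xi{\theta^2}+\frac{B\ell}{\theta n}\Big).$$
Then $\log(\log(e\kappa)/\delta')\le C\ell$ and $q^2\varepsilon\le C\mathcal E_0$.

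**Step 1: Continuing a basin.** Call $(S,\mathcal B)$ a *good pair* if $N(F_S,\tau/2)\le N$ and $\mathcal B$ is a $(\mu,\xi)$-PL basin of $F_S$ of depth $\tau$. Write $c$ and $\mathcal M$ for its level and floor. A good pair $(S',\mathcal B')$ with level $c'$ *continues* it if
$$\mathcal M\subseteq\mathcal B',\qquad c'\le c,\qquad F_{S'}\le c'+\varepsilon\ \text{ on }\mathcal M.$$

Let $\mathcal P_q$ be the set of all good pairs. For $i=q,\dots,1$, let $\mathcal P_{i-1}$ consist of the pairs in $\mathcal P_i$ with the following property. If block $i$ is redrawn, then with probability at least $\delta'/4$ the new sample belongs to a pair in $\mathcal P_i$ that continues the given pair.

We claim that
$$\mathbb P\big((S,\mathcal B)\in\mathcal P_i\setminus\mathcal P_{i-1}\text{ for some }\mathcal B\big)\le N\delta'. \tag{9}$$
Fix the examples outside block $i$, and let the content $Y$ of that block vary. The resulting functions $F_S$ differ by at most $\alpha_iB\le\tau/12$. If none of them has $N(F_S,\tau/2)\le N$, there is nothing to prove. Otherwise Lemma 3 provides anchors.

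For an anchor $p$, let $\mathcal G$ be the set of $Y$ that have a pair in $\mathcal P_i\setminus\mathcal P_{i-1}$ whose basin contains $p$. Choose one such basin for each $Y\in\mathcal G$. By Lemma 3, the floor of each chosen basin lies in all the others.

The function $F_S$ is the empirical risk on $Y$ of the loss
$$\tilde f(w;z)=\frac1n\sum_{j\notin\text{block }i}f(w;z_j)+\alpha_if(w;z).$$
This loss satisfies Assumption 1, and it satisfies (II) with $\Lambda=8\alpha_i^2B$. Suppose $\mathbb P(\mathcal G)>\delta'$. Proposition 1, with sample size $\alpha_in$ and confidence $\delta'$, then shows that one of the chosen pairs is continued by chosen pairs with probability at least $\delta'/4$. That pair would lie in $\mathcal P_{i-1}$, a contradiction. A union bound over the anchors proves (9).

For the last sentence of the theorem, let the good pairs instead be those in which $\mathcal B=\{F_S<F_S^*+\tau\}$ is $(\mu,\xi)$-PL. No anchors are needed. If two such samples differ in one block, then on the floor of the first,
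$$F_{S'}\le F_{S'}^*+2\xi+\tau/6<F_{S'}^*+\tau.$$
So (9) holds with $N=1$. The rest of the proof does not use connectedness of $\mathcal B$.

Summing (9) over $i$ shows that, with probability at least $1-\delta$, every good pair $(S,\mathcal B)$ lies in $\mathcal P_0$. Fix such a pair and a point $w\in\mathcal B$. Lemma 1(b) gives $u\in\mathcal M$ with
$$F_S(u)\le F_S(w),\qquad\beta\|w-u\|^2\le4\mathcal E(w). \tag{10}$$
From here on, only the redrawn examples are random.

**Step 2: Proof of (a).** Let $Y_i$ be block $i$ of $S$. Let $S'$ result from replacing it by a fresh block $Y_i'$, so that $F_{S'}-F_S=\alpha_i(F_{Y_i'}-F_{Y_i})$. The pair lies in $\mathcal P_{i-1}$. So, by Lemma 1(a), with probability at least $\delta'/4$,
$$F_{S'}(u)\le F_S(u)+\varepsilon,\qquad\|\nabla F_{S'}(u)\|^2\le2\beta\varepsilon.$$
Also $\|\nabla F_S(u)\|^2\le2\mu\xi\le2\beta\varepsilon$.

Apply (3) to $F_{Y_i'}(u)$ and to $\nabla F_{Y_i'}(u)$, each with $p=\delta'/10$. Some $Y_i'$ satisfies all these bounds at once. Therefore
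$$F(u)-F_{Y_i}(u)\le2q\varepsilon+CB\sqrt{\frac\ell{\theta n}},$$
$$\|\nabla F(u)-\nabla F_{Y_i}(u)\|\le4q\sqrt{2\beta\varepsilon}+C\sqrt{\frac{\beta B\ell}{\theta n}}.$$
Averaging over $i$ with weights $\alpha_i$ proves (a) at $u$, with $\mathcal E_0$ in place of $\mathcal E(w)$. It extends to $w$ by (10) and the inequalities
$$\|\nabla F(w)\|\le\|\nabla F(u)\|+\beta\|w-u\|,\qquad F(w)\le F(u)+\frac{\|\nabla F(u)\|^2}{2\beta}+\beta\|w-u\|^2.$$

**Step 3: The basin survives into an independent sample.** Redraw blocks $1,\dots,q$ in turn, ending with a sample $S'\sim\rho^n$. By the definition of the sets $\mathcal P_i$, with probability at least $(\delta'/4)^q$ there is a chain of $q$ continuations from $(S,\mathcal B)$ to a good pair $(S',\mathcal B')$. Let $c'$ be the level of $\mathcal B'$.

At each link, Lemma 1(b) moves a point of the old floor to the new floor, over a distance of at most $2\sqrt{\varepsilon/\mu}$. Starting from $u$, we reach a floor point $u'$ of $\mathcal B'$ with
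$$\beta\|w-u'\|^2\le8\mathcal E(w)+8\kappa q^2\varepsilon.$$
By smoothness, on the segment from $u'$ to $w$,
$$F_{S'}-c'\le3\xi+\beta\|w-u'\|^2\le C\kappa\,\mathcal E(w)=:\varepsilon_1.$$
If $\varepsilon_1\ge\tau$, then (b) is trivial. Otherwise $w\in\mathcal B'$ and $F_{S'}(w)\le c'+\varepsilon_1$.

**Step 4: Proof of (b).** Fix the path $\gamma$. It does not depend on $S'$. On the event of Step 3, the path either stays in $\mathcal B'$ or reaches the value $c'+\tau$. Hence
$$\min_\gamma F_{S'}\ge F_{S'}(w)-\varepsilon_1\qquad\text{or}\qquad\max_\gamma F_{S'}\ge F_{S'}(w)+\tau-\varepsilon_1. \tag{11}$$

The path has a $\sqrt{B/(\beta n)}$-net with at most $1+L\sqrt{\beta n/B}$ points, and $F-F_{S'}$ is $\sqrt{8\beta B}$-Lipschitz. By (3) and a union bound, with probability greater than $1-(\delta'/4)^q$,
$$\max_\gamma|F-F_{S'}|\le CB\sqrt{\frac{q\ell+\log(1+n\beta L^2/B)}n}.$$
Some $S'$ satisfies both this bound and (11), and (b) follows. ∎

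## C Proofs for Globally PL Landscapes

### C.1 Proof of Theorem 2

**Step 1: Floor points.** Let $\varepsilon$ be as in Proposition 1. Let $\mathcal G$ be the set of samples that satisfy the premise of the theorem and have a floor point $u$ with
$$R:=F(u)-F^*>4\varepsilon+\frac{64\kappa(\Lambda+F^*)\log(4/\delta)}n. \tag{12}$$
Suppose $\mathbb P(\mathcal G)>\delta$. Apply case (I) of Proposition 1 with $\mathcal B_S=\mathbb R^d$. It yields a fixed point $u$ satisfying (12) such that, with probability at least $\delta/4$ over $S'$,
$$F_{S'}(u)\le F_{S'}^*+\varepsilon\le\Lambda+\varepsilon. \tag{13}$$

Let $v$ be a population minimizer nearest to $u$, and put
$$H=\beta\|u-v\|^2\le2\kappa R,\qquad M=\Lambda+F^*+R,\qquad\lambda=\frac1{16\kappa M}.$$
Let $X=f(u;z)-f(v;z)$. Then $\mathbb EX=R$, and $\mathbb EX^2\le H(R+2F^*)$ by (2). Smoothness gives $X\ge-\sqrt{2Hf(u;z)}-H/2$. Since $\lambda H\le1$ and $\sqrt{2y}\le y+1/2$,
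$$Z:=\lambda X+\lambda^2Hf(u;z)\ge\max\{\lambda X,-1\}.$$
The inequality $e^{-y}\le1-y+y^2$ for $y\ge-1$ now gives
$$\mathbb Ee^{-Z}\le\exp\big(-\lambda R+\lambda^2H(R+2F^*)\big).$$

Under (13), the average of $Z$ over $S'$ is at most $\lambda\varepsilon+\lambda^2H(\Lambda+\varepsilon)$. Markov's inequality therefore yields
$$R\le\varepsilon+\lambda H(\Lambda+\varepsilon+R+2F^*)+\frac{\log(4/\delta)}{\lambda n}\le\frac R4+\frac R4+\frac{16\kappa M\log(4/\delta)}n.$$
As $n\ge64\kappa\log(4/\delta)$, this contradicts (12). Hence $\mathbb P(\mathcal G)\le\delta$.

**Step 2: Arbitrary points.** Let $S\notin\mathcal G$ satisfy the premise, and let $w\in\mathbb R^d$. Take the floor point $u$ given by Lemma 1(b). Applying (2) to $F-F^*$ gives
$$F(w)-F^*\le2(F(u)-F^*)+4\kappa(F_S(w)-F_S^*).$$
Since (12) fails at $u$, the theorem follows. ∎

### C.2 Proof of Theorem 3

Let $a$ be the value of $F_S$ on $\arg\min F$, and let $r=\operatorname{dist}(w,\arg\min F)$. Assumption 3 gives $\beta r^2\le2\kappa(F(w)-F^*)$. By smoothness and (1),
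$$|F_S(w)-a|\le\frac{\|\nabla F_S(w)\|^2}{2\beta}+\beta r^2\le\frac{3\kappa}{2\lambda}\|\nabla F_S(w)\|^2+2\kappa\epsilon.$$
The gradient tends to zero along any minimizing sequence of $F_S$, so $a-F_S^*\le2\kappa\epsilon$. Adding the two bounds gives
$$F_S(w)-F_S^*\le\frac{3\kappa}{2\lambda}\|\nabla F_S(w)\|^2+4\kappa\epsilon.\qquad∎$$
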